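\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\numberwithin{equation}{section}

\begin{document}
\title[Rough GP dynamics with degenerate noise]{Continuous time Gaussian process dynamical models with rough covariances and degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian processes are widely used as priors for the drift of a stochastic differential equation. Aalto, Viitasaari, Ilmonen, Mombaerts and Gon\c{c}alves proved that the equation has a unique solution when the drift is Lipschitz in mean square. For Mat\'ern covariances this means smoothness $\nu>1$. Classical results remove the restriction when every coordinate is driven by noise. We prove that, in any dimension, two noisy coordinates suffice for every $\nu>0$, and one noisy coordinate suffices for $\nu>1/4$. Uniqueness holds path by path, globally in time, and for all initial states at once. With two noisy coordinates, the Euler discretisation converges almost surely with every order below $(1+\nu)/2$. The results hold for a class of Gaussian drifts that need not be stationary, and an example shows that $1/4$ cannot be lowered in this class.
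\end{abstract}

\maketitle

\section{Introduction}

When the mechanism behind a time series is unknown, it is common to place a Gaussian process prior on the dynamics. Gene regulatory networks are one application. Such a model makes sense only if a sample of the prior, together with the process noise, determines a trajectory. Whether it does depends on the roughness of the prior and on the number of variables that the noise acts on.

The continuous time Gaussian process dynamical model (GPDM) is the equation
\begin{equation}\label{eq:intro}
dx_t=f(t,x_t)\,dt+dw_t
\end{equation}
in $\R^n$, where the components of $f$ are Gaussian processes with covariances $k_i$, and $w$ is a Brownian motion with covariance $Q=\textup{diag}(q_1,\dots,q_n)$. We write $m$ for the rank of $Q$. Aalto et al.\ \cite[Theorem 2.1]{Aalto} proved existence and uniqueness when, uniformly in time,
\begin{equation}\label{eq:old}
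|k_i(x,x)-k_i(x,z)|\le L_i|x-z|^2,
\end{equation}
and they proposed weaker smoothness assumptions as a topic for further work. Their proof allows any $m$. For the Mat\'ern covariance with smoothness $\nu$, condition \eqref{eq:old} holds exactly when $\nu>1$. It excludes, for instance, the exponential covariance, which has $\nu=1/2$.

Much more is known when $m=n$. Then bounded measurable drifts, and many unbounded ones, give unique strong solutions \cite{Zvonkin,Veretennikov,KR}, and for bounded drifts uniqueness holds path by path \cite{Davie}. This fails as soon as $m<n$, since a noiseless coordinate may obey $\dot y=|y|^\nu$. The strong uniqueness theorems for degenerate noise in \cite{CdR,WZ,CHM} assume a H\"ormander condition, which requires part of the drift to be differentiable, and H\"older exponents of at least $2/3$ in the noiseless variables. They do not apply to nowhere differentiable samples. The closest earlier work is that of Colombo, Hess-Childs and Rowan \cite{CHR}. For autonomous random fields with a multiscale finite range decomposition and no noise, they prove well-posedness above H\"older regularity $1/2$, away from the zeros of the field, and give counterexamples below $1/2$. They also treat a related ``refreshing'' regime.

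Here we treat the range $0<m<n$. For Mat\'ern covariances, we prove that \eqref{eq:intro} almost surely has exactly one global solution from every initial state if
\[
m\ge2\ \text{ and }\ \nu>0,\qquad\text{or}\qquad m=1\ \text{ and }\ \nu>\tfrac14 .
\]
The dimension $n$ is arbitrary, and no set of states has to be avoided. An independent drift satisfying \eqref{eq:old} may be added, so the result contains the existence and uniqueness theorem of \cite{Aalto}. For $m\ge2$ the Euler discretisation converges with every order below $(1+\nu)/2$. This is the order obtained in \cite{BDG} for H\"older drifts and non-degenerate noise.

The thresholds have a geometric meaning. The part of $f$ at frequency $N$ has gradient of size $N^{1-\nu}$. A trajectory of dimension $D$ meets about $N^D$ independent values of this gradient, so its time integral has size $N^{1-\nu-D/2}$. These terms are summable over dyadic $N$ if $\nu>1-D/2$. Planar Brownian motion has $D=2$. With one noisy coordinate, the drift moves a second coordinate, and the trajectory resembles a Brownian graph, for which $D=3/2$. There are two difficulties. The trajectory depends on the field that it is supposed to average. Also, when $m=1$, the velocity of the second coordinate can change sign infinitely often.

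The use of cancellations between independent scales along trajectories is the theme of \cite{CHR}. The reduction of uniqueness to the regularity of a field averaged along one solution is due to Davie \cite{Davie} and to Catellier and Gubinelli \cite{CG}. Our counterexample adapts the alternating random shears of Hess-Childs and Rowan \cite{HR}. Other tools are credited where they appear.

Section~\ref{sec:model} contains the assumptions. In Section~\ref{sec:occ} we estimate how widely the trajectories spread. Section~\ref{sec:main} gives the main result, Theorem~\ref{thm:main}, and Section~\ref{sec:euler} applies it to the Euler discretisation. The counterexample is in Section~\ref{sec:example}, and Section~\ref{sec:discussion} describes what remains open. Two small ball estimates are proved in Appendix~\ref{app}.

\section{Gaussian process dynamical models with rough covariances}\label{sec:model}

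A solution of \eqref{eq:intro} from $(s,\xi)\in[0,T]\times\R^n$ is a continuous function such that
\begin{equation}\label{eq:sde}
x_t=\xi+\int_s^tf(u,x_u)\,du+w_t-w_s,\qquad t\in[s,T].
\end{equation}
It is not required to be adapted. A deterministic input, as in \cite{Aalto}, is absorbed in the time variable. We take $n\ge2$ and order the coordinates so that $q_1,\dots,q_m>0$. Components are written $x^{(i)}$, the closed ball of radius $R$ is $B_R$, and $N$ and $K$ always range over $\{1,2,4,\dots\}$.

We consider drifts $f(t,x)=g(t,x)+b(x)$, where $g$, $b$ and $w$ are independent. The first term is almost Lipschitz.

\begin{assu}\label{ass:g}
The field $g$ is jointly measurable. Almost surely there is a function $\kappa\ge1$, belonging to $L^p(0,T)$ for every $p<\infty$, such that $|g(t,0)|\le\kappa(t)$ and
\[
|g(t,x)-g(t,z)|\le\kappa(t)|x-z|\sqrt{\log\big(2+|x|+|z|+|x-z|^{-1}\big)}.
\]
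\end{assu}

\begin{exm}\label{ex:old}
Let $g$ be a measurable centred Gaussian field that satisfies \eqref{eq:old} and has bounded variance at $x=0$. Then $\Ex|g(t,x)-g(t,z)|^2\le C|x-z|^2$. Apply Dudley's bound for the modulus of continuity and Gaussian concentration on each unit cube, and take a union bound over the cubes. For the version that is continuous in $x$, this shows that the smallest admissible $\kappa(t)$ has Gaussian tails, uniformly in $t$. Assumption~\ref{ass:g} follows by Fubini's theorem. A Lipschitz mean may be added.
\end{exm}

To describe the rough term, divide the plane of the first two coordinates into a grid of squares $S$ of side $1/N$. For a finite signed measure $\mu$ on $\R^n$, put
\[
\|\mu\|_N^2=\sum_S|\mu|(S\times\R^{n-2})^2 .
\]
Let $\pi x=(x^{(1)},x^{(2)})$. By subdividing the squares and using the Cauchy--Schwarz inequality, we have for each fixed $L>0$
\begin{equation}\label{eq:pairs}
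\|\mu\|_N^2\asymp\iint\mathbf 1\{|\pi x-\pi z|\le L/N\}\,|\mu|(dx)\,|\mu|(dz).
\end{equation}
In particular, translating $\mu$ changes $\|\mu\|_N$ by a bounded factor.

\begin{assu}\label{ass:b}
We have $b=\sum_Nb_N$, where the layers $b_N:\R^n\to\R^n$ are smooth centred Gaussian fields, independent of each other and of $(g,w)$. For some $\nu\in(0,1)$, every multi-index $\alpha$ and every compactly supported $\mu$,
\[
\Ex\Big|\int\partial^\alpha b_N\,d\mu\Big|^2\le C_\alpha N^{2|\alpha|-2\nu}\|\mu\|_N^2 .
\]
\end{assu}

The next assumption is needed only when $m=1$ and $\nu\le1/2$. It is a local nondeterminism condition \cite{Berman,Pitt}. It says that the velocity of one noiseless coordinate depends roughly on the noisy coordinate.

\begin{assu}\label{ass:lnd}
For every $R$ there is $c>0$ such that, for $y\in\R^{n-1}$ with $|y|\le R$, all $k\ge1$ and all $v_0,\dots,v_k\in[-R,R]$,
\[
\textup{Var}\big(b^{(2)}(v_0,y)\,\big|\,b^{(2)}(v_1,y),\dots,b^{(2)}(v_k,y)\big)\ge c\min_{1\le j\le k}|v_0-v_j|^{2\nu}.
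\]
\end{assu}

\begin{exm}\label{ex:matern}
Let the components of $b$ be independent, centred and stationary, with spectral densities $\hat k_i(\theta)\le C(1+|\theta|)^{-2\nu-n}$. Let $b_N$ be the part with frequencies $N/2<|\theta|\le N$, or $|\theta|\le1$ if $N=1$. The variance in Assumption~\ref{ass:b} is at most $CN^{2|\alpha|-2\nu-n}\int_{|\theta|\le N}|\hat\mu|^2$. The indicator $\varphi$ of $B_{1/(2N)}$ satisfies $|\hat\varphi|\ge cN^{-n}$ on $B_N$. By Plancherel's theorem and \eqref{eq:pairs},
\[
\int_{|\theta|\le N}|\hat\mu|^2\le CN^{2n}\|\varphi*\mu\|_{L^2}^2\le CN^n\|\mu\|_N^2 .
\]
Thus Assumption~\ref{ass:b} holds.

If also $\hat k_2(\theta)\ge c(1+|\theta|)^{-2\nu-n}$, then Assumption~\ref{ass:lnd} holds, by the following standard argument. Let $\mu=\delta_{(v_0,y)}-\sum_jc_j\delta_{(v_j,y)}$, and let $\varphi$ be a smooth bump of height one and radius $r=\min_j|v_0-v_j|$ centred at $(v_0,y)$. Then
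\[
1=\Big|\int\varphi\,d\mu\Big|^2\le C\int|\hat\mu|^2\hat k_2\int\frac{|\hat\varphi|^2}{\hat k_2}\le Cr^{-2\nu}\,\Ex\Big|\int b^{(2)}d\mu\Big|^2 .
\]

The Mat\'ern covariances have $\hat k_i(\theta)=\gamma_i(1+\sum_j\theta_j^2/\beta_{i,j})^{-\nu-n/2}$, with positive $\gamma_i$ and $\beta_{i,j}$, and satisfy both bounds. The same computations apply to a component that depends only on a subset of the variables containing the first two. In that case $n$ is replaced by the size of the subset.
\end{exm}

By \eqref{eq:pairs}, the assumptions are preserved when time and the coordinates are rescaled. In the proofs we therefore take $T=1$ and $q_1=\dots=q_m=1$. Assumptions~\ref{ass:g} and~\ref{ass:b} are in force from now on.

\begin{lma}\label{lma:field}
Almost surely, for each $k\ge0$ there is $C$ such that, for all $N$ and $x$,
\[
|\nabla^kb_N(x)|\le CN^{k-\nu}\sqrt{\log(N+2+|x|)}.
\]
\end{lma}

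\begin{proof}
Use Assumption~\ref{ass:b} with point masses, and the Sobolev embedding on a cube of side $1/N$. The supremum of $N^{\nu-k}|\nabla^kb_N|$ over the cube then has a bounded second moment. By Gaussian concentration it has Gaussian tails, uniformly in the cube and in $N$. The claim follows from the Borel--Cantelli lemma.
\end{proof}

Put $f_N=g+\sum_{K<N}b_K$. By the lemma, $b$ and its partial sums are locally H\"older continuous of every order below $\nu$, uniformly in $N$. On bounded sets, $|f-f_N|\le C_\eps N^{\eps-\nu}$. Moreover, $f$ and all $f_N$ are bounded by $C\kappa(t)(1+|x|)\log(3+|x|)$. Carath\'eodory's theorem, applied to $x-w$, therefore gives global solutions for each of these drifts. Solutions that start in a given ball stay in a larger random ball that does not depend on $N$.

For the drift $f_N$, the solution from $(s,\xi)$ is unique by Osgood's criterion. We denote it by $Y^N$. It is independent of $b_N$. Given the drift, by which we mean $g$ and all the layers, it is a strong Markov process adapted to the filtration $(\cF_t)$ of $w$.

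\section{Occupation measure of the truncated trajectory}\label{sec:occ}

Fix $R$, and let $\zeta=1\wedge\inf\{t\ge s:|Y^N_t|\ge R\}$. For $s\le u\le v\le\zeta$, define
\[
\cE_N(u,v)=\sum_S\big|\{t\in[u,v]:\pi Y^N_t\in S\}\big|^2 .
\]
This is $\|\mu\|_N^2$ for the occupation measure $\mu$ of $Y^N$ on $[u,v]$. As a function of the interval, $\cE_N$ is continuous and superadditive, while $\cE_N^{1/2}$ is subadditive. For $m\ge1$, set
\[
D=\begin{cases}
2&\text{if }m\ge2,\\
3/2&\text{if }m=1,\ \nu\le1/2,\text{ and Assumption~\ref{ass:lnd} holds},\\
1&\text{otherwise.}
\end{cases}
\]

\begin{prop}\label{prop:occ}
For almost every drift and all $R,\eta>0$, the following holds for all sufficiently large $N$. For every $(s,\xi)\in[0,1]\times B_R$ and every integer $k\ge1$,
\[
\Pb\big(\cE_N(s,\zeta)>k^2N^{\eta-D}\big)\le2^{-k},
\]
where the probability is taken over $w$.
\end{prop}

\begin{proof}
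It suffices to treat $k=1$. Indeed, restart the trajectory whenever $\cE_N^{1/2}$, measured from the previous restart, exceeds $N^{(\eta-D)/2}$. By subadditivity, the event in the statement requires $k$ restarts before $\zeta$. The strong Markov property then gives the bound $2^{-k}$.

Write $Y=Y^N$ and $r=1/N$, and fix a small $\eps>0$. In this proof, $\lesssim$ and $O(\cdot)$ allow a factor $Cr^{-c\eps}$. Here $c$ depends only on $\nu$, and $C$ depends only on the drift, $R$ and $\eps$. The event
\[
G=\big\{|w_v-w_u|\le r^{-\eps}(|v-u|\vee r)^{1/2}\text{ for all }u,v\big\}
\]
has probability tending to one. If $\sigma\ge r$, then the integral of $\kappa$ over an interval of length $\sigma$ is $O(\sigma)$. Hence on $G$, for $s\le u\le v\le\zeta$ with $v-u\le\sigma$,
\begin{equation}\label{eq:incr}
|Y_v-Y_u-(w_v-w_u)|\lesssim\sigma,\qquad|Y_v-Y_u|\lesssim\sigma^{1/2}.
\end{equation}
For $s\le t'<t\le1$, put $\tau=t-t'$ and
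\[
A=A_{t',t}=G\cap\{t\le\zeta,\ |\pi Y_t-\pi Y_{t'}|\le2r\}.
\]
Then $\Ex[\mathbf 1_G\,\cE_N(s,\zeta)]\le2\iint\Pb(A)\,dt'dt$. By Markov's inequality, and since $\eps$ is arbitrary, it is enough to show that
\begin{equation}\label{eq:goal}
\iint\Pb(A)\,dt'dt\le Cr^{D-c\sqrt\eps}.
\end{equation}

Let $d=m\wedge2$. Up to time $\zeta$, the first $d$ coordinates of $Y$ form a Brownian motion plus an adapted drift bounded by $C\kappa\in L^2$. The Girsanov density and its inverse have moments of all orders, bounded uniformly in $N$, $s$ and $\xi$. H\"older's inequality gives
\begin{equation}\label{eq:girs}
\Pb(A)\lesssim\min(1,r^d\tau^{-d/2}).
\end{equation}
This proves \eqref{eq:goal} when $D=2$ or $D=1$.

Let now $D=3/2$. By \eqref{eq:girs}, the pairs with $\tau\le r$ contribute $O(r^{3/2})$. Assume therefore that $\tau>r$.

\emph{Step 1: predictions.} For $r\le\sigma\le t-s$ and $u=t-\sigma$, define
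\[
V_\sigma=Y^{(2)}_{u\vee t'}-Y^{(2)}_{t'}+\int_{u\vee t'}^tf^{(2)}(v,Y_u)\,dv,
\qquad a(\sigma)=(\sigma\wedge\tau)\,\sigma^{\nu/2}.
\]
Thus $V_\sigma$ is a prediction of $Y^{(2)}_t-Y^{(2)}_{t'}$ made at time $u$. Its error is the integral of $f_N^{(2)}(v,Y_v)-f^{(2)}(v,Y_u)$ over an interval of length $\sigma\wedge\tau$. On $A$ this is $O(a(\sigma))$, by \eqref{eq:incr}. Consequently,
\begin{equation}\label{eq:pred}
|V_\sigma|\lesssim a(\sigma)\quad\text{on }A,\quad\text{if }a(\sigma)\ge r .
\end{equation}

\emph{Step 2: one change of scale.} Let $\lambda=r^{-\sqrt\eps}$ and $\sigma^*=\min(t-s,\lambda^{-4/\nu})$. Consider the scales
\[
\Sigma=\{\sigma=\tau\lambda^j:\ j\in\mathbb Z,\ a(\sigma)\ge r,\ \sigma\le\sigma^*\}\subset[r,1].
\]
Suppose that $\sigma$ and $\sigma'=\sigma/\lambda$ belong to $\Sigma$, and put $u=t-\sigma$, $u'=t-\sigma'$. In the spirit of \cite{FP}, we freeze the noiseless coordinates at time $u$. Let
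\[
\phi=b^{(2)}(\,\cdot\,,Y^{(2)}_u,\dots,Y^{(n)}_u),\qquad W_v=Y^{(1)}_u+w^{(1)}_v-w^{(1)}_u .
\]
We use \eqref{eq:incr}, $\sigma\ge r$ and $\nu\le1/2$. On $A$, for $v\in[u,t]$ and any time $v'$, both $f^{(2)}(v',Y_v)$ and $f^{(2)}_N(v',Y_v)$ are equal to
\[
g^{(2)}(v',Y_u)+\phi(W_v)+O(\kappa(v')\sigma^\nu).
\]
It follows that $V_{\sigma'}=\widetilde V+O(a(\sigma)\sigma^{\nu/2})$ on $A$, where
\[
\widetilde V=\begin{cases}
\Theta+\tau\phi(W_{u'})&\text{if }\sigma'\ge\tau,\\[2pt]
\Theta+\int_u^{u'}\phi(W_v)\,dv+\sigma'\phi(W_{u'})&\text{if }\sigma\le\tau,
\end{cases}
\]
and $\Theta$ is $\cF_u$-measurable. One of the two cases applies, because $\sigma/\tau$ is a power of $\lambda$. Since $a(\sigma)\le\lambda^2a(\sigma')$ and $\sigma^{\nu/2}\le\lambda^{-2}$, estimate \eqref{eq:pred} gives $|\widetilde V|\lesssim a(\sigma')$ on $A$. Also $|W_v-Y^{(1)}_v|\le C\int_u^v\kappa\le C\sqrt{\sigma^*}<R$ on $A$, if $N$ is large.

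Let $E_\sigma\in\cF_{u'}$ be the event that $|Y_u|\le R$, that $|W|<2R$ on $[u,u']$, and that this bound on $|\widetilde V|$ holds. Then $A\subset E_\sigma$. Lemma~\ref{lma:smallball}, with $h=\sigma-\sigma'\ge\sigma/2$, gives in both cases
\begin{equation}\label{eq:onestep}
\Pb(E_\sigma\mid\cF_u)\lesssim a(\sigma')/a(\sigma).
\end{equation}

\emph{Step 3: all scales.} On $A$ we also have
\[
\big|Y^{(1)}_{t-r}-Y^{(1)}_{t'}+w^{(1)}_t-w^{(1)}_{t-r}\big|\lesssim r .
\]
Given $\cF_{t-r}$, this has probability $O(r^{1/2})$. All the events $E_\sigma$ belong to $\cF_{t-r}$. By successive conditioning, we may multiply this bound with the bounds \eqref{eq:onestep}, of which there are at most $\eps^{-1/2}$. The ratios telescope, and their product is at most $\lambda^4r/a(\sigma^*)$. If $\Sigma$ has fewer than two elements, this quantity is at least one, so the bound still holds. Finally, $\sigma^*\ge\lambda^{-4/\nu}(t-s)$ implies $a(\sigma^*)\ge\lambda^{-8/\nu}\tau(t-s)^{\nu/2}$. Hence
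\[
\Pb(A)\le Cr^{3/2-c\sqrt\eps}\,\tau^{-1}(t-s)^{-\nu/2}.
\]
Integration over $\tau>r$ and $t$ costs a factor $C\log(1/r)$. This proves \eqref{eq:goal}.
\end{proof}

\section{Existence and uniqueness of solutions}\label{sec:main}

For a path $Z$ on an interval $I$, let $[Z]_I=\sup(\sum_j|Z_{t_{j+1}}-Z_{t_j}|^2)^{1/2}$, with the supremum over partitions of $I$. Put $\|Z\|_I=\sup_I|Z|+[Z]_I$. A \emph{control} is a continuous superadditive function $\omega(u,v)\ge0$ that vanishes for $u=v$. Fix $p\in(1,2)$. For a continuous field $F$ and a continuous path $Y$, we consider the condition
\begin{equation}\label{eq:lip}
\Big|\int_u^v\big(F(Y_t+z)-F(Y_t+z')\big)dt\Big|\le\omega(u,v)^{1/p}|z-z'|,\qquad[u,v]\subset I .
\end{equation}
The main theorem rests on three lemmas. The first is the basic estimate of nonlinear Young integration \cite{Young,CG}.

\begin{lma}\label{lma:young}
Suppose that \eqref{eq:lip} holds for $z,z'$ in a ball, and that $Z$ is a continuous path in this ball. Then, with a constant $c_p\ge1$,
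\[
\Big|\int_u^v\big(F(Y_t+Z_t)-F(Y_t+Z_u)\big)dt\Big|\le c_p\,\omega(u,v)^{1/p}[Z]_{[u,v]} .
\]
\end{lma}

\begin{proof}
As the mesh of a partition of $[u,v]$ tends to zero, the sum $\sum_j\int_{t_j}^{t_{j+1}}F(Y_t+Z_{t_j})\,dt$ converges to $\int_u^vF(Y_t+Z_t)\,dt$. Removing the point $t_j$ changes the sum by at most $\omega(t_j,t_{j+1})^{1/p}|Z_{t_j}-Z_{t_{j-1}}|$. Let $\beta=1/p+1/2>1$. The function $(\omega^{1/p}[Z])^{1/\beta}$ is superadditive. Thus, among $k$ interior points, there is one whose removal costs at most $(2/k)^\beta\omega(u,v)^{1/p}[Z]_{[u,v]}$. Remove the points one at a time and sum over $k$.
\end{proof}

\begin{lma}\label{lma:stab}
Let $I$ have left endpoint $s$. Suppose that \eqref{eq:lip} holds for $z,z'\in B_{2R}$, with $\omega(I)^{1/p}\le1/(4c_p)$. Suppose that the continuous paths $Y$ and $Y+Z$ stay in $B_R$, and that
\[
Z_t=e_t+\int_s^t\big((g+F)(u,Y_u+Z_u)-(g+F)(u,Y_u)\big)du .
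\]
Then $\|Z\|_I\le C(\|e\|_I+\|e\|_I^{1-\eps})$ for every $\eps\in(0,1)$, where $C$ depends only on $\eps$, $R$ and $\|\kappa\|_{L^1}$.
\end{lma}

\begin{proof}
We may assume that $\|e\|_I<\infty$, and then $\|Z\|_I<\infty$. By \eqref{eq:lip} and Lemma~\ref{lma:young}, the term containing $F$ has increments at most $c_p\omega(u,v)^{1/p}\|Z\|_{[u,v]}$. Its norm on $[s,t]$ is therefore at most $\frac12\|Z\|_{[s,t]}$. For $\eta\in(0,1]$ and $x,z\in B_R$, Assumption~\ref{ass:g} gives
\[
|g(u,x)-g(u,z)|\le\kappa(u)L_\eta(|x-z|+\eta),\qquad L_\eta=C_R\sqrt{\log(3/\eta)} .
\]
Hence $\|Z\|_{[s,t]}\le2\|e\|_I+4L_\eta\int_s^t\kappa(u)(\|Z\|_{[s,u]}+\eta)\,du$. By Gr\"onwall's lemma,
\[
\|Z\|_I\le(2\|e\|_I+\eta)\exp(4L_\eta\|\kappa\|_{L^1})\le C(\|e\|_I+\eta)\eta^{-\eps}.
\]
Take $\eta=\|e\|_I\wedge1$, or let $\eta\to0$ if $e=0$.
\end{proof}

The third lemma uses the independence of $b_N$ and $Y^N$. Let $\Gamma_N$ be the set of points of $[0,1]\times B_R$ whose coordinates are multiples of $N^{-10}$.

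\begin{lma}\label{lma:avg}
Suppose that $m\ge1$ and $\nu+D/2>1$. There are $p\in(1,2)$ and $\gamma\in(0,\frac12)$ such that, almost surely, the following holds with a finite constant $C_0$. For every $N$ and every starting point $(s,\xi)\in\Gamma_N$, there is a control $\omega_N(u,v)\le\min(1,N^2(v-u))$ on $[s,\zeta]$ such that
\begin{equation}\label{eq:avg}
\Big|\int_u^v\nabla^kb_N(Y^N_t+z)\,dt\Big|\le C_0N^{k-1-2\gamma}\omega_N(u,v)^{1/p}
\end{equation}
for $k=0,1,2$, all $z\in B_{4R}$ and all $[u,v]\subset[s,\zeta]$.
\end{lma}

\begin{proof}
For any finite number of values of $N$ we can take $\omega_N(u,v)=v-u$, so let $N$ be large. Denote the integral by $\mathcal I$, fix a small $\eps>0$, and put $\tilde\omega(u,v)=\cE_N(u,v)+N^{-2}(v-u)$. We claim that
\begin{equation}\label{eq:two}
|\mathcal I|\le CN^{k-\nu+\eps}\min\big(\tilde\omega(u,v)^{1/2},\,v-u\big).
\end{equation}
The second bound follows from Lemma~\ref{lma:field}, and it implies the first if $v-u\le N^{-2}$.

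Given $g$, $w$ and the layers $b_K$ with $K<N$, the integral $\mathcal I$ is centred Gaussian with variance at most $CN^{2k-2\nu}\cE_N(u,v)$. Restrict $u$, $v$ and $z$ to a grid of mesh $N^{-10}$. The number of choices, including the starting point, is polynomial in $N$. By the Borel--Cantelli lemma, the first bound holds for all of them when $N$ is large. For general $u,v,z$, shrink $[u,v]$ to a grid interval and round $z$. By Lemma~\ref{lma:field} this changes $\mathcal I$ by at most $CN^{k-\nu+\eps-9}$. Since $\tilde\omega^{1/2}\ge N^{-2}$ when $v-u\ge N^{-2}$, we obtain \eqref{eq:two}.

Proposition~\ref{prop:occ} and the Borel--Cantelli lemma give $\cE_N(s,\zeta)\le N^{3\eps-D}$ for all starting points in $\Gamma_N$ and all large $N$. Also $\cE_N(u,v)\le(v-u)^2$. Thus $\omega_N=\frac12N^{D-3\eps}\tilde\omega$ has the required upper bound, and \eqref{eq:two} yields
\[
|\mathcal I|\le CN^{k-\nu+\eps}\min\big(N^{(3\eps-D)/2}\omega_N^{1/2},\,N^2\omega_N\big).
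\]
Take the geometric mean with weights $1-\eps$ and $\eps$. The exponent of $\omega_N$ becomes $1/p=(1+\eps)/2$. The exponent of $N$ tends to $k-\nu-D/2<k-1$ as $\eps\to0$.
\end{proof}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:g} and~\ref{ass:b} hold, together with one of the following conditions:
\begin{itemize}
\item[(a)] $m\ge2$;
\item[(b)] $m=1$, $\nu>1/4$, and Assumption~\ref{ass:lnd} holds;
\item[(c)] $m=1$ and $\nu>1/2$;
\item[(d)] $b=0$, with arbitrary $m$ and $n$.
\end{itemize}
Then, almost surely, \eqref{eq:sde} has exactly one solution $x$ from every $(s,\xi)$. The solution is adapted to the filtration generated by the drift and $w$.

Moreover, almost surely, for all $R>0$ and $\eps\in(0,1)$ there is $C$ with the following property. Let $y$ be a continuous path on an interval $I$ with left endpoint $s$, such that
\[
y_t=\xi+\int_s^tf(u,y_u)\,du+w_t-w_s+e_t .
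\]
If $x$ and $y$ stay in $B_R$ on $I$, then
\begin{equation}\label{eq:stability}
\sup_I|x-y|\le C\|e\|_I^{1-\eps}.
\end{equation}
In particular, $x$ is locally H\"older continuous in $\xi$ of every order below one.
\end{thm}

\begin{proof}
Existence was shown in Section~\ref{sec:model}. Case (d) follows from Lemma~\ref{lma:stab} with $F=0$. In the other cases $\nu+D/2>1$. Fix a realisation for which $w$ is $\frac13$-H\"older continuous, Lemma~\ref{lma:field} holds, and Lemma~\ref{lma:avg} holds for every integer $R$. Fix an integer $R\ge2$ and a point $(s,\xi)\in[0,1]\times B_{R-1}$. None of the constants below depends on $(s,\xi)$.

For each $N$, round the coordinates of $(s,\xi)$ towards zero to obtain a point of $\Gamma_N$, and let $Y^N$ start from that point. There are $N_0$ and $\delta_0>0$ such that, for $N\ge N_0$, we have $|Y^N_s-\xi|\le N^{-2}$, and $|Y^N|<R$ up to time $(s+\delta_0)\wedge1$. We may assume that all solutions from $(s,\xi)$ also stay in $B_R$ up to this time. Let $I=[s,(s+\delta)\wedge1]$ with $\delta\le\delta_0$. We shall choose $C_1$ and $\delta$ so that
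\begin{equation}\label{eq:cauchy}
\|Y^{2N}-Y^N\|_I\le C_1N^{-1-\gamma},\qquad N\ge N_0 .
\end{equation}

The difference $Z=Y^{2N}-Y^N$ satisfies the equation of Lemma~\ref{lma:stab} with
\[
Y=Y^N,\qquad F=\sum_{K\le N}b_K,\qquad e_t=Z_s+\int_s^tb_N(Y^N_u)\,du .
\]
By \eqref{eq:avg}, $\|e\|_I\le(2+2C_0)N^{-1-2\gamma}$. Use the lemma with $(1-\eps)(1+2\gamma)=1+\gamma$. It gives a constant $C_1$, independent of $N$ and $\delta$, such that \eqref{eq:cauchy} holds whenever this pair $(F,Y)$ satisfies \eqref{eq:lip} on $B_{2R}$ with $\omega(I)^{1/p}\le1/(4c_p)$.

We verify this condition by induction. Suppose that \eqref{eq:cauchy} holds at all levels from $N_0$ to $N/2$; for $N=N_0$ nothing is assumed. Then $\|Y^N-Y^K\|_I\le2C_1/K$ for $N_0\le K\le N$. For $z\in B_{2R}$, apply Lemma~\ref{lma:young} to the field $\nabla b_K$, the path $Y^K$ and the perturbation $z+Y^N-Y^K$. By \eqref{eq:avg} with $k=1$ and $k=2$,
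\[
\Big|\int_u^v\nabla b_K(Y^N_t+z)\,dt\Big|\le C_0(1+2c_pC_1)K^{-2\gamma}\omega_K(u,v)^{1/p}.
\]
The layers with $K<N_0$ are Lipschitz on $B_{3R}$. Summing over $K$ and using Jensen's inequality, we obtain \eqref{eq:lip} on $B_{2R}$ with the control
\[
\omega(u,v)=C_2\Big(v-u+\sum_{K\ge N_0}K^{-2\gamma}\omega_K(u,v)\Big),
\]
where $C_2$ does not depend on $N$ or $\delta$. We have
\[
\omega(I)\le C_2\Big(\delta+\sum_KK^{-2\gamma}\min(1,K^2\delta)\Big),
\]
which tends to zero with $\delta$. A single choice of $\delta$ therefore closes the induction for all $N$.

By \eqref{eq:cauchy}, $Y^N$ converges uniformly on $I$ to a solution $x$ from $(s,\xi)$. Condition \eqref{eq:lip} passes to the limit, so it holds for $F=b$ and $Y=x$ with the same control. For every $y$ as in the statement, Lemma~\ref{lma:stab} now gives
\begin{equation}\label{eq:local}
\|y-x\|_I\le C\big(\|e\|_I+\|e\|_I^{1-\eps}\big),
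\end{equation}
and likewise on initial subintervals of $I$. Here $\eps$ is arbitrary, and $\delta$ does not depend on it. Taking $e=0$ proves uniqueness on $I$.

All solutions from a given ball stay in $B_{R-1}$ if $R$ is large enough. Thus at most $\lceil1/\delta\rceil$ repetitions give uniqueness on $[s,1]$. For \eqref{eq:stability}, we may assume that the norm of $e$ is at most one. Enlarge $R$ and apply \eqref{eq:local} on consecutive intervals. On the interval starting at $s'$, the perturbation is $y_{s'}-x_{s'}+e_t-e_{s'}$. The resulting exponent is $(1-\eps)^{\lceil1/\delta\rceil}$, which is arbitrarily close to one.

Finally, the solutions with drift $f_N$ that start exactly from $(s,\xi)$ are adapted, and they form a relatively compact sequence. Each limit point solves \eqref{eq:sde}. Hence they converge to $x$, and $x$ is adapted.
\end{proof}

\begin{cor}
Let the components of $f$ be independent Mat\'ern fields with a common smoothness $\nu>0$, Lipschitz means, and arbitrary variances and length scales. If $m\ge1$ and $\nu>(2-m)/4$, then the conclusions of Theorem~\ref{thm:main} hold.
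\end{cor}

\begin{proof}
Use Example~\ref{ex:matern}, with $g$ equal to the mean. If $\nu\ge1$, then Assumption~\ref{ass:b} holds with every exponent below one.
\end{proof}

\section{Convergence of the Euler discretisation}\label{sec:euler}

Let $h=T/M$ and $t_k=kh$. The continuous Euler scheme starts from $X^M_0=x_0$ and is given by
\[
X^M_t=X^M_{t_k}+(t-t_k)f(t_k,X^M_{t_k})+w_t-w_{t_k},\qquad t\in[t_k,t_{k+1}].
\]
We assume that $x_0$ and the drift are jointly independent of $w$. Put
\[
\rho=\min\Big(\frac{1+\nu}2,\ \nu+\frac m4\Big),
\]
so that $\rho=(1+\nu)/2$ whenever $m\ge2$.

\begin{thm}\label{thm:euler}
In cases \textup{(a)--(c)} of Theorem~\ref{thm:main}, suppose that $g$ is almost surely locally H\"older continuous of order $\rho$ in $(t,x)$. Then, almost surely, for every $\eps>0$ there is $C$ such that
\[
\sup_{t\in[0,T]}|x_t-X^M_t|\le CM^{\eps-\rho}\qquad\text{for all }M .
\]
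\end{thm}

\begin{proof}
Let $F=\chi f$, where $\chi$ is a smooth compactly supported function of $x$ that equals one on $B_R$. Let $X$ be the scheme with drift $F$. Write $\hat X_t=(t,X_t)$ and $\hat X_k=\hat X_{t_k}$. Define $e_0=0$ and $\dot e_t=F(\hat X_k)-F(\hat X_t)$ on $(t_k,t_{k+1})$. We show that, almost surely,
\begin{equation}\label{eq:defect}
|e_t-e_s|\le C_\eps h^{\rho-\eps}|t-s|^{1/2}\qquad\text{for all }s,t,M .
\end{equation}
This bounds $\|e\|_{[0,1]}$. On the event $\sup|x|<R-1$, apply \eqref{eq:stability} up to the first exit of $X$ from $B_R$. For large $M$ there is then no exit, so $X=X^M$. The theorem follows by letting $R\to\infty$.

Let $P_u$ be convolution with the law of $w_u$. We first claim that, almost surely, for all $L$ and $\eps$ there is $C$ such that, for $u\le1$,
\begin{equation}\label{eq:smooth}
|P_uF(t,x)-P_uF(t',x')|\le Cu^{\rho-\eps}\quad\text{if }|t-t'|+|x-x'|\le Lu .
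\end{equation}
For $\chi g$ this follows from the hypothesis. The fields $\chi b_N$ satisfy Assumption~\ref{ass:b}. With $d=m\wedge2$, the law $\mu$ of $x+w_u$ satisfies $\|\mu\|_N^2\le\min(1,(N\sqrt u)^{-d})$. The proof of Lemma~\ref{lma:field} therefore gives
\[
|\nabla^kP_u(\chi b_N)(x)|\le C(N/u)^\eps N^{k-\nu}\min\big(1,(N\sqrt u)^{-d/2}\big),\qquad k=0,1,
\]
for dyadic $u$ and for $x$ within distance $N$ of the support of $\chi$. For other $x$, the bound follows from the Gaussian tail of $w_u$. It extends to all $u\le1$ because $P$ is a contraction semigroup. Apart from the factor $C(N/u)^\eps$, layer $N$ thus contributes at most
\[
N^{-\nu}\min(1,Nu)\min\big(1,(N\sqrt u)^{-d/2}\big)
\]
to \eqref{eq:smooth}. This expression increases geometrically up to $N=u^{-1/2}$, where it equals $u^{(1+\nu)/2}$. It decreases geometrically beyond $N=u^{-1}$, where it equals $u^{\nu+d/4}$. In between it is monotone. Summation proves \eqref{eq:smooth}.

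Now condition on the drift and $x_0$, and let $O(\cdot)$ allow arbitrarily small negative powers of $h$. Since $F$ is H\"older continuous of every order below $\nu$, the increment $\Delta_k=e_{t_{k+1}}-e_{t_k}$ is $O(h^{1+\nu/2})$ in every $L^q$. Since $F$ is bounded, \eqref{eq:smooth} gives
\[
\Ex[\Delta_k\mid\cF_{t_k}]=\Phi(\hat X_k)+O(h^{1+\rho}),\qquad\Phi=\int_0^h(F-P_uF)\,du .
\]
Put $U=\sum_{j=0}^{M-1}P_{jh}\Phi$, so that $U-P_hU=\Phi-P_1\Phi$. The laws of $w_v$ and $w_{v+u}$ differ by at most $Cu/v$ in total variation. Hence $|P_1\Phi|\le Ch^2$. For the same reason, $U$ is the convolution of $F$, and $P_hU$ the convolution of $P_{h/2}F$, with signed measures of total variation at most $Ch\log(2M)$. The second representation and \eqref{eq:smooth} give
\[
\Ex[U(\hat X_{k+1})\mid\cF_{t_k}]=P_hU(\hat X_k)+O(h^{1+\rho}).
\]
The first shows that $U(\hat X_j)-U(\hat X_i)=O(h\tau^{\nu/2})$ in every $L^q$, where $\tau=t_j-t_i\ge h$.

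Thus $\Delta_k+U(\hat X_{k+1})-U(\hat X_k)$ has conditional mean $O(h^{1+\rho})$ and $L^q$ norm $O(h^{1+\nu/2})$. By Burkholder's inequality,
\[
\|e_{t_j}-e_{t_i}\|_{L^q}=O\big(h^\rho\tau+h^{(1+\nu)/2}\tau^{1/2}+h\tau^{\nu/2}\big)=O(h^\rho\tau^{1/2}).
\]
For large $q$, a union bound over $i,j$ and the Borel--Cantelli lemma give \eqref{eq:defect} at the grid points. Inside a step, the H\"older continuity of $F$ and $w$ gives $|\dot e|=O(h^{\nu/2})$ almost surely. This completes the proof of \eqref{eq:defect}.
\end{proof}

\section{An example without uniqueness}\label{sec:example}

The next result shows that the number $1/4$ in Theorem~\ref{thm:main}(b) cannot be lowered. As in \cite{HR}, two coordinates take turns in amplifying each other's separation.

\begin{thm}\label{thm:example}
Let $0<\nu<1/4$, $n=4$, $m=1$ and $g=0$. There is a Gaussian field $b$ with independent components, satisfying Assumptions~\ref{ass:b} and~\ref{ass:lnd}, for which \eqref{eq:sde} almost surely has more than one solution from $(0,0)$. For almost every $b$, pathwise uniqueness among adapted weak solutions also fails.
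\end{thm}

\begin{proof}
Let $b^{(1)}=0$, and let $b^{(2)}$ be a Mat\'ern field of smoothness $\nu$ in the first two variables. Let $G_1,G_2,\dots$ be further independent copies of a smooth centred stationary Gaussian field on $\R^3$. We choose its covariance nonnegative, compactly supported, positive on $[-1,1]^2\times\{0\}$, and zero when the third variable has modulus at least one. White noise convolved with a suitable bump has these properties. Let $\chi_j$ be an affine copy of a fixed smooth nonnegative bump, supported in $(\frac1{j+1},\frac1j)$ and equal to one on the middle third. With $N=2^j$, put
\[
F_j(v_1,v_2,y)=N^{-\nu}\chi_j(|v_2|)\,G_j(Nv_1,Nv_2,Ny),
\]
\[
b^{(3)}(x)=\sum_{j\text{ even}}F_j(\pi x,x^{(4)}),\qquad b^{(4)}(x)=\sum_{j\text{ odd}}F_j(\pi x,x^{(3)}).
\]
The field $\partial^\alpha F_j$ has variance at most $C_\alpha N^{2|\alpha|-2\nu}$ and range of dependence at most $C/N$. Both assumptions follow from \eqref{eq:pairs} and Example~\ref{ex:matern}.

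Take $x^{(1)}=w^{(1)}$, and let $x^{(2)}$ be the largest solution of $\dot y=b^{(2)}(w^{(1)}_t,y)$ with $y_0=0$. It is adapted. Let $Z^k$ and $\tilde Z^k$ solve the equations for the last two coordinates with only $F_1,\dots,F_k$ retained, starting from $(0,0)$ and $(2^{-k},2^{-k})$.

Condition on $b^{(2)}$ and $w$. Since $b^{(2)}(0)\neq0$ almost surely, there is an interval $[0,t_0]$ on which $|x^{(2)}|$ increases with speed between two positive constants. For large $j$, let $I_j\subset[0,t_0]$ be the interval during which it crosses $[\frac1{j+1},\frac1j]$. On a subinterval of length at least $cj^{-2}$ we have $\chi_j(|x^{(2)}|)=1$. In a time interval of length $1/N$, the path $\pi x$ meets at most $CN^{1/2+\eps}$ squares of side $1/N$. Altogether it therefore meets at most $CN^{3/2+\eps}$ squares. The positivity of the covariance and the Cauchy--Schwarz inequality give, for every $y$,
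\[
\textup{Var}\int_{I_j}F_j(\pi x_t,y)\,dt\ge cj^{-4}N^{-2\nu-3/2-\eps}.
\]

The paths $Z^k$ and $\tilde Z^k$ are constant before $I_k$. During $I_j$, with $j\le k$, one coordinate of each path is frozen and the other moves. Condition also on the $G_i$ with $i>j$, and suppose that the frozen coordinates differ by at least $2^{-j}$. The increments of the two moving coordinates are then independent Gaussian variables. At the end of $I_j$, these coordinates differ by at least $2^{1-j}$, except with probability at most $Cj^22^{j(\nu-1/4+\eps)}$. They are the frozen coordinates of the next interval $I_{j-1}$. For small $\eps$ the exceptional probabilities are summable in $j$. Removing the conditioning by Fatou's lemma, we get
\[
\lim_{\eta\to0}\liminf_{k\to\infty}\Pb(A_{k,\eta})=1,\qquad A_{k,\eta}=\Big\{\sup_t|Z^k_t-\tilde Z^k_t|\ge\eta\Big\}.
\]
By the reverse Fatou lemma, almost surely there is $\eta>0$ such that infinitely many $A_{k,\eta}$ occur. The Arzel\`a--Ascoli theorem then gives two different solutions from the origin.

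In the same way, for almost every $b$ there is $\eta>0$ with $\limsup_k\Pb(A_{k,\eta}\mid b)>0$. Fix such a $b$, and take a weak limit of the tight sequence $(w,x^{(2)},Z^k,\tilde Z^k)$ along a subsequence that attains the upper limit. The future increments of $w$ remain independent of the past of all four processes. The limit thus gives two adapted solutions driven by one Brownian motion. They differ with positive probability, because the condition defining $A_{k,\eta}$ is closed.
\end{proof}

\section{Discussion}\label{sec:discussion}

The GPDM is well defined for the whole Mat\'ern family as soon as two coordinates carry process noise, however many other coordinates there are. With one noisy coordinate it is well defined for $\nu>1/4$, which includes the exponential covariance. In both cases the Euler trajectories converge at a polynomial rate.

Some questions remain open. The field in Theorem~\ref{thm:example} is not stationary. We have not shown that uniqueness fails for the Mat\'ern fields themselves when $m=1$ and $\nu<1/4$, and we have not treated $\nu=1/4$. Theorem~\ref{thm:euler} is an almost sure statement, and we do not know whether the same orders hold in $L^p$. Nor do we know whether the order $\nu+1/4$, obtained for $m=1$ and $\nu<1/2$, is optimal.

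\appendix

\section{Small ball estimates}\label{app}

Here Assumptions~\ref{ass:b} and~\ref{ass:lnd} hold. Fix $R$ and put $J=[-2R,2R]$. We write $\phi$ for any of the functions $b^{(2)}(\cdot,y)$ on $J$ with $|y|\le R$. The statements hold almost surely, for every $\eps\in(0,1)$. The constants may depend on $b$, $R$ and $\eps$, but not on $y$. The first lemma uses the moment method for local times \cite{Berman,Pitt}.

\begin{lma}\label{lma:level}
For all intervals $I\subset J$, all $z\in\R$ and all $\delta>0$,
\[
\big|\{v\in I:|\phi(v)-z|\le\delta\}\big|\le C\delta^{1-\eps}|I|^{1-\nu}.
\]
\end{lma}

\begin{proof}
First fix $y$, $I$, $z$ and $\delta$, and let $v_0$ be the left endpoint of $I$. By successive conditioning and Assumption~\ref{ass:lnd}, the $k$th moment of the left-hand side is at most
\[
k!\int_{v_1<\dots<v_k\text{ in }I}\ \prod_{j=1}^k\frac{C\delta}{(v_j-v_{j-1})^\nu}\,dv\le k!\,\big(C\delta|I|^{1-\nu}\big)^k .
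\]
So the inequality with constant one fails with probability at most $C_k\delta^{k\eps}$. Take $\delta$ dyadic. Take $y$, $z$ and the endpoints of $I$ on grids of mesh about $\delta^{2/\nu}$, with $|z|\le1/\delta$. For large $k$, the Borel--Cantelli lemma gives the inequality for all these choices once $\delta$ is small.

Since $b$ is locally bounded and H\"older continuous of order $3\nu/4$, the inequality extends to all $y$ and $z$, with a larger constant. It is trivial for intervals with $|I|\le\delta^{1/\nu}$, and every longer interval lies in a grid interval of comparable length. Monotonicity in $\delta$ removes the restriction to dyadic values. Values of $\delta$ bounded away from zero are covered by increasing $C$.
\end{proof}

We also use the following theorem of Wei \cite[Theorem 1.3]{Wei}. If $H$ is an m-accretive operator on a Hilbert space, then
\begin{equation}\label{eq:wei}
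\|e^{-tH}\|\le e^{\pi/2-t\Psi(H)},\qquad t\ge0,
\end{equation}
where $\Psi(H)$ is the infimum of $\|(H-i\lambda)\varphi\|$ over real $\lambda$ and unit vectors $\varphi$ in the domain of $H$. The resolvent bound in the next proof is a version, on an interval, of the enhanced dissipation estimates for rough shear flows in \cite{Wei,GG}.

\begin{lma}\label{lma:smallball}
Let $W$ be a scalar Brownian motion started at a point of $J$, let $h\in(0,1]$, and let $E$ be the event that $|W|<2R$ on $[0,h]$. For all $z\in\R$, all $\delta>0$ and all Borel functions $\psi$,
\begin{align*}
\Pb\big(E,\ |\phi(W_h)-z|\le\delta\big)&\le C\delta^{1-\eps}h^{-\nu/2},\\
\Pb\Big(E,\ \Big|\int_0^h\phi(W_v)\,dv-\psi(W_h)\Big|\le\delta\Big)&\le C\delta\,h^{-1-\nu/2-\eps}.
\end{align*}
\end{lma}

\begin{proof}
Let $I_k=J\cap(W_0+\sqrt h\,[k,k+1))$ for $k\in\mathbb Z$. On $I_k$, the density of $W_h$ is at most $Ch^{-1/2}e^{-k^2/4}$. The first bound follows by applying Lemma~\ref{lma:level} to each $I_k$.

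For the second, consider $H=-\frac12\partial^2-i\theta\phi$ on $L^2(J)$, with Dirichlet boundary conditions and $\theta\in\R$. This operator is m-accretive. We claim that for every $\beta<2/(2+\nu)$,
\begin{equation}\label{eq:resolvent}
\Psi(H)\ge c|\theta|^\beta\qquad\text{for large }|\theta| .
\end{equation}
Let $\|\varphi\|=1$, $z\in\R$ and $\Lambda=\|(H+i\theta z)\varphi\|$. Pairing with $\varphi$ and taking real parts gives $\|\varphi'\|^2\le2\Lambda$.

Take $0<\alpha<\nu$, $\eta=|\theta|^{-1/(2+\alpha)}$ and $\delta'=C_3\eta^\alpha$. If $C_3\ge1$ is large enough, a piecewise linear interpolation $\tilde\phi$ of $\phi$ satisfies $|\phi-\tilde\phi|\le\delta'$ and $|\tilde\phi'|\le\delta'/\eta$. Let $\vartheta$ be the continuous odd function that is zero on $[0,1]$, linear on $[1,2]$ and one on $[2,\infty)$. Put $\chi=\vartheta((\tilde\phi-z)/\delta')$. Then $|\chi'|\le1/\eta$ and $(\phi-z)\chi\ge0$. Outside the set $\mathcal N=\{|\phi-z|\le3\delta'\}$ we have $(\phi-z)\chi\ge\delta'$. Pair $(H+i\theta z)\varphi$ with $\chi\varphi$ and take imaginary parts. Since $|\theta|\delta'\ge\eta^{-2}$, we obtain
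\[
\int_{J\setminus\mathcal N}|\varphi|^2\le\eta^2\Lambda+\eta\sqrt\Lambda .
\]
Apply Lemma~\ref{lma:level} with a small exponent $\eps'$. For a suitable $\ell=C\eta^{\alpha(1-\eps')/\nu}\ge\eta$, the set $\mathcal N$ fills at most half of any interval $I\subset J$ with $|I|\ge\ell$. On such an interval,
\[
\int_I|\varphi|^2\le4\int_{I\setminus\mathcal N}|\varphi|^2+2|I|^2\int_I|\varphi'|^2 .
\]
For large $|\theta|$, we can partition $J$ into intervals with lengths in $[\ell,2\ell]$. Summing gives $1\le C(\ell^2\Lambda+\ell\sqrt\Lambda)$, so $\Lambda\ge c\ell^{-2}$. Taking $\alpha$ close to $\nu$ and $\eps'$ small proves \eqref{eq:resolvent}.

By the Feynman--Kac formula,
\[
\Ex\Big[\mathbf 1_E\exp\Big(i\theta\int_0^h\phi(W_v)\,dv-i\theta\psi(W_h)\Big)\Big]=\sum_ke^{-hH}\big(e^{-i\theta\psi}\mathbf 1_{I_k}\big)(W_0).
\]
The $k$th term has modulus at most $Ce^{-k^2/4}$. The kernel of $e^{-hH/2}$ is dominated by the heat kernel, so this operator has norm at most $Ch^{-1/4}$ from $L^2$ to $L^\infty$. Also $\|\mathbf 1_{I_k}\|\le h^{1/4}$. By \eqref{eq:wei}, the $k$th term is therefore also at most $Ce^{-h\Psi(H)/2}$. Taking the geometric mean of the two bounds, we find that the sum is at most $Ce^{-h\Psi(H)/4}$. By \eqref{eq:resolvent}, its integral over $\theta$ is at most $Ch^{-1/\beta}$. Hence the law of $\int_0^h\phi(W_v)\,dv-\psi(W_h)$ on $E$ has a density bounded by $Ch^{-1/\beta}$. Choose $1/\beta=1+\nu/2+\eps$.
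\end{proof}

\end{document}
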